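\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amsfonts,amssymb}
\usepackage[shortlabels]{enumitem}
\usepackage[margin=2.5cm,nohead]{geometry}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\M}{\mathbb{M}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Ric}{Ric}

\begin{document}
\title{Objectives with Convex Separating Sets on Hadamard Manifolds\\
of Bounded Curvature with a Finite-Volume Quotient}
\author{Claude}
\date{Autonomous unpublished manuscript}
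\maketitle

\begin{abstract}
The hybrid proximal point method on a Hadamard manifold projects onto the
sets $\{p:\ip{v}{\log_qp}\le0\}$, where $v$ is a subgradient of the objective
at $q$, and its analysis assumes that these sets are geodesically convex. We
determine all convex objectives with this property on every Hadamard manifold
that has bounded curvature and covers a manifold of finite volume. They are
exactly the convex functions of a single Riemannian factor which is a
Euclidean space, a real hyperbolic space or a surface. The obstruction is also
local: if such a manifold has dimension at least three and nonconstant
curvature, then every strictly convex function, and every continuous strictly
monotone vector field, produces a nonconvex separating set in every nonempty
open region. Under the stated hypotheses, this strengthens Cartan's theorem on
the axiom of planes: one well-chosen hyperplane at each point of a small open
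set replaces all hyperplanes at all points, and convexity of one side replaces
total geodesy. An example shows that the finite-volume hypothesis cannot be
omitted from the classification.
\end{abstract}

\section{Introduction}

Let $f\colon\M\to\R$ be a geodesically convex function on a
finite-dimensional Hadamard manifold. For $q\in\M$ and $v\in T_q\M$, put
\begin{equation}\label{eq:sets}
\cS_{q,v}:=\{p\in\M:\ip{v}{\log_qp}\le0\},\qquad
\cH_{q,v}:=\{p\in\M:\ip{v}{\log_qp}=0\}.
\end{equation}
If $v\in\partial f(q)$, then $\cS_{q,v}$ contains every solution of the
problem $\min_{p\in\M}f(p)$. In a linear space $\cS_{q,v}$ is a half-space,
and projecting onto it is one of the basic operations of convex optimization.

Solodov and Svaiter \cite{SS} used this operation to make the proximal point
method tolerate a fixed relative error. Louzeiro, Serra and Vieira \cite{LSV}
recently carried their scheme over to Hadamard manifolds, where the exact
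proximal method goes back to \cite{FO}. Given $\sigma\in[0,1)$, an iterate
$p_k$ and $\mu_k>0$, their inexact hybrid proximal point method (IHPPM) accepts
any pair $(q_k,v_k)$ with
\begin{equation}\label{eq:admissible}
v_k\in\partial f(q_k),\qquad
\|v_k-\mu_k\log_{q_k}p_k\|\le\sigma\max\{\mu_kd(q_k,p_k),\|v_k\|\},
\end{equation}
and takes for $p_{k+1}$ the projection of $p_k$ onto $\cS_{q_k,v_k}$. The
convergence theory of IHPPM assumes that each $\cS_{q_k,v_k}$ is convex. The
same sets occur in extragradient-type methods for monotone vector fields
\cite{FLN}, while the method of \cite{DFLU} replaces their boundaries by
horospheres.

Constructions based on $\ip{v}{\log_q\cdot}$ are known to behave badly in the
presence of curvature \cite{KLLN,WLY}. As shown in \cite[Appendix~B]{LSV}, all
the sets $\cS_{q,v}$ are convex if and only if $\M$ has constant curvature or
is a surface. The necessity comes from Cartan's theorem on the axiom of planes
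\cite[Theorem~1.8]{Daj}. However, an algorithm meets only the subgradients of
one function, and it uses only one side of $\cH_{q,v}$. Cartan's theorem says
nothing about this situation. The authors of \cite{LSV} point out that a
particular objective may still produce convex sets in variable curvature, and
they ask for the precise geometric conditions under which this happens.

We answer this question for all Hadamard manifolds that have bounded curvature
and cover a manifold of finite volume (Assumption~\ref{ass:lattice}). This
class contains the universal cover of every closed manifold of nonpositive
curvature. It contains all symmetric Hadamard manifolds \cite{Bor}, among them
the symmetric positive definite (SPD) matrices, and it is closed under
products. For $\M$ in this class we prove the following.

\begin{enumerate}[label=(\roman*)]
\item \textbf{Classification of the objectives (Theorem~\ref{thm:global}).}
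Let $f$ be convex and nonconstant. The set $\cS_{q,v}$ is convex for all
$q\in\M$ and $v\in\partial f(q)$ if and only if $\M=\X\times\M'$, where $\X$ is
a Euclidean space, a real hyperbolic space or a Hadamard surface, and $f$
depends only on the coordinate in $\X$. No smoothness of $f$ is needed. Thus
every problem for which the hypothesis of IHPPM holds on all runs is one of
those already covered in \cite{LSV}, with variables added on which the
objective does not depend.

\item \textbf{Local rigidity (Theorem~\ref{thm:local}).}
Let $\dim\M\ge3$, and let $A$ be the subdifferential of a strictly convex
function or, more generally, a strictly monotone field in the sense of
Definition~\ref{def:monotone}. If $\cS_{q,v}$ is convex for all $v\in A(q)$ and
all $q$ in some nonempty open set, however small, then all of $\M$ has constant
curvature.
\end{enumerate}

The closest geometric result is due to Filip, Fisher and Lowe \cite{FFL}: a
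closed, real-analytic, negatively curved manifold of dimension at least three
with infinitely many closed totally geodesic hypersurfaces is hyperbolic. See
also Zeghib \cite{Zeg} for embedded hypersurfaces. We start from a continuous
family of hypersurfaces, which is more than they assume. On the other hand, our
hypersurfaces are not assumed to be totally geodesic, the metric is only
smooth, and the curvature may vanish. From \cite{FFL} we take the strategy of
covering an open set of geodesics by hypersurfaces and then using transitivity
of the geodesic flow.

The main step is the passage from one side to two. Along a geodesic of
$\cH_{q,v}$ through $q$, convexity of $\cS_{q,v}$ forces a certain component of
the Ricci tensor to have nonpositive average in the future and nonnegative
average in the past. By Birkhoff's theorem the two averages agree for almost
every geodesic, and we deduce that the second fundamental form vanishes along
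it. A second recurrence argument shows that the totally geodesic hypersurfaces
obtained in this way either split or consist of points at which all sectional
curvatures are equal. The rank rigidity theorem then completes the
classification.

Section~\ref{sec:prelim} collects the background material.
Section~\ref{sec:geometry} studies a single convex separating set and its
deformations. Section~\ref{sec:classification} proves the two theorems and
derives their consequences for IHPPM, and Section~\ref{sec:conclusion} discusses
what remains open. Appendix~\ref{app:spd} spells out the case of SPD matrices,
and Appendix~\ref{app:example} shows that the classification needs the
finite-volume hypothesis.

\section{Preliminaries}\label{sec:prelim}

General references for this section are \cite{Bal95,BH}.

\subsection{Hadamard manifolds}

Throughout, $\M$ is a Hadamard manifold of finite dimension $n\ge2$ with a
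$C^\infty$ metric, and $T^1\M$ is its unit tangent bundle. For $w\in T_q\M$ we
write $\gamma_w(t):=\exp_q(tw)$. The map $\log_q$ is a $1$-Lipschitz
diffeomorphism. A tangent vector to $T^1\M$ at $(q,\nu)$ is written
$(\dot q,\dot\nu)$, where $\dot q\in T_q\M$ and $\dot\nu\in\nu^\perp$ is the
covariant derivative of $\nu$. We denote by $\overline\M$ the union of $\M$ and
its ideal boundary, with the cone topology.

Our conventions are $R(X,Y)=[\nabla_X,\nabla_Y]-\nabla_{[X,Y]}$ and
$\Ric(X,Y)=\sum_i\ip{R(e_i,X)Y}{e_i}$, so that $\ip{R(X,Y)Y}{X}\le0$. A point
is \emph{isotropic} if all tangent $2$-planes at it have the same curvature. By
Schur's lemma, if $n\ge3$ and all points are isotropic, then the curvature is
constant. A \emph{flat plane} is a totally geodesic copy of the Euclidean
plane.

By de Rham's theorem, $\M$ is the product of a Euclidean space, possibly a
point, and finitely many non-Euclidean manifolds that are not products. We call
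the latter the \emph{irreducible factors}. The \emph{de Rham factors} are the
irreducible factors together with the Euclidean one, which counts as a single
factor if it is not a point. Isometries permute these factors.

\subsection{Separating sets}

Convexity always means geodesic convexity. Note that $\cS_{q,0}=\M$. For
$v\ne0$, the set $\cH_{q,v}=\exp_q(v^\perp)$ is a smooth hypersurface and is
the boundary of $\cS_{q,v}$. The next statement is proved in
\cite[Appendix~B]{LSV}.

\begin{proposition}\label{prop:known}
Let $v\ne0$. The sets $\cS_{q,v}$ and $\cS_{q,-v}$ are both convex if and only
if $\cH_{q,v}$ is totally geodesic. This is always the case when $\M$ is a
surface or has constant curvature.
\end{proposition}

\begin{lemma}\label{lem:closed}
The pairs $(q,v)$ for which $\cS_{q,v}$ is not convex form an open subset of
$T\M$.
\end{lemma}

\begin{proof}
For such a pair $v\neq0$, and some geodesic segment has its endpoints in
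$\cS_{q,v}$ and another point outside. After a small perturbation,
$\ip{v}{\log_q\cdot}$ is negative at both endpoints and positive at the third
point. These three inequalities are open conditions on $(q,v)$.
\end{proof}

\subsection{Convex functions and monotone fields}

A vector $v\in T_q\M$ belongs to $\partial f(q)$ if
$f(p)\ge f(q)+\ip{v}{\log_qp}$ for all $p\in\M$.

\begin{definition}\label{def:monotone}
A \emph{monotone field} $A$ assigns to each $q\in\M$ a nonempty convex set
$A(q)\subset T_q\M$, is locally bounded, has closed graph, and satisfies
\[
\ip{v}{\log_qq'}+\ip{v'}{\log_{q'}q}\le0,\qquad v\in A(q),\ v'\in A(q').
\]
It is \emph{strictly monotone} if the inequality is strict whenever $q\ne q'$.
\end{definition}

The inequality says that $\ip{A(\gamma(t))}{\gamma'(t)}$ is nondecreasing along
every geodesic $\gamma$. Examples are the continuous single-valued monotone
vector fields and the subdifferentials of convex functions $f\colon\M\to\R$.
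The subdifferential of a strictly convex function is strictly monotone. The
fields of Definition~\ref{def:monotone} are maximal monotone with full domain,
so they have the following property \cite{LLM,LLMW}.

\begin{proposition}\label{prop:resolvent}
Let $A$ be a monotone field. For each $p\in\M$ there is a unique point $q(p)$
such that $v(p):=\log_{q(p)}p$ belongs to $A(q(p))$. The map $p\mapsto q(p)$ is
$1$-Lipschitz.
\end{proposition}

A unit-speed geodesic segment $\gamma\colon[a,b]\to\M$ is called
\emph{crossing} for $A$ if $\ip{v}{\gamma'(a)}<0$ for all $v\in A(\gamma(a))$
and $\ip{v}{\gamma'(b)}>0$ for all $v\in A(\gamma(b))$.

\begin{lemma}\label{lem:crossing}
Suppose that an open set $U\subset\M$ contains a crossing segment for a
monotone field $A$. Then there is a nonempty open set $\mathcal O\subset T^1\M$
such that, for each $w\in\mathcal O$, the geodesic $\gamma_w$ passes through
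some $q\in U$ orthogonally to some $v\in A(q)$.
\end{lemma}

\begin{proof}
Let $[a,b]$ be the domain of the given segment, and let $\mathcal O$ be the set
of $w$ for which $\gamma_w|_{[a,b]}$ is crossing and lies in $U$. It is open
because $A$ is locally bounded with closed graph. Fix $w\in\mathcal O$. The
times $t\in[a,b]$ at which some $v\in A(\gamma_w(t))$ has
$\ip{v}{\gamma_w'(t)}\le0$ form a nonempty closed set, and so do those at which
some $v$ has $\ip{v}{\gamma_w'(t)}\ge0$. The two sets cover $[a,b]$, so they
meet. At a common time, convexity of $A(\gamma_w(t))$ gives the required
vector.
\end{proof}

\subsection{Recurrence of geodesics}

\begin{assumption}\label{ass:lattice}
The sectional curvature of $\M$ is bounded below, and there is a group $\Gamma$
of isometries, acting freely and properly discontinuously, such that
$\M/\Gamma$ has finite volume.
\end{assumption}

For an orthonormal frame $F=(e_1,\dots,e_n)$, let $F(t)=(e_1(t),\dots,e_n(t))$
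be its parallel transport along $\gamma_{e_1}$.

\begin{definition}\label{def:typical}
A vector $w\in T^1\M$ is \emph{typical} if an orthonormal frame $F$ with
$e_1=w$ has the following properties.
\begin{enumerate}[label=(T\arabic*)]
\item For each $i$, the averages of $\Ric(e_1(t),e_i(t))$ over $[0,T]$ and over
$[-T,0]$ converge to the same limit as $T\to\infty$.
\item For each neighborhood $\mathcal U$ of $F$ in the frame bundle, the set of
times $t$ for which some isometry of $\M$ maps $F(t)$ into $\mathcal U$ has
positive lower density both in $[0,\infty)$ and in $(-\infty,0]$.
\end{enumerate}
\end{definition}

Two frames with first vector $w$ differ by a constant matrix, so the choice of
$F$ does not matter. The set of typical vectors is invariant under the geodesic
flow.

\begin{lemma}\label{lem:typical}
Let $\M$ satisfy Assumption~\ref{ass:lattice} and let $\X$ be an irreducible
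factor of $\M$. Then almost every vector in $T^1\X$ is typical for $\X$.
\end{lemma}

\begin{proof}
Write $\M=\X\times\M'$. Passing to a subgroup of finite index, we may assume
that every element of $\Gamma$ is a product of isometries of $\X$ and $\M'$.
The flow $F\mapsto F(t)$ preserves the natural finite measure on the frame
bundle of $\M/\Gamma$. By Birkhoff's theorem, the forward and backward averages
of a bounded measurable function exist and agree almost everywhere. For the
indicator function of a set, they are positive at almost every point of that
set. Apply this to the bounded functions $\Ric(e_1,e_i)$ and to the indicators
of a countable base of open sets. It follows that almost every $w\in T^1\M$ is
typical for $\M$, with the isometries in (T2) taken from $\Gamma$.

Suppose that such a vector has $\X$-component $sw_1$, with $s>0$ and
$\|w_1\|=1$. Then $\gamma_w(t)$ projects to $\gamma_{w_1}(st)$. The vectors of
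a parallel frame of $\X$ along this projection are constant linear combinations
of the $e_i(t)$, and the Ricci tensor of a product splits. Hence (T1) and (T2)
pass from $w$ to $w_1$, and Fubini's theorem finishes the proof.
\end{proof}

A Hadamard manifold satisfies the \emph{duality condition} if every unit vector
is nonwandering for the geodesic flow modulo isometries. The nonwandering set
is closed and contains the typical vectors, so the factors in
Lemma~\ref{lem:typical} satisfy this condition. We use the following known
result.

\begin{theorem}\label{thm:rank}
Let $\X$ be an irreducible Hadamard manifold that satisfies the duality
condition and is not a symmetric space. Then:
\begin{enumerate}[label=(\roman*)]
\item some geodesic of $\X$ lies in no flat plane;
\item every nonempty open subset of $T^1\X$ that is invariant under the
geodesic flow and under all isometries is dense;
\item every open subset of $\overline\X$ that meets the ideal boundary contains
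a complete geodesic.
\end{enumerate}
\end{theorem}

Indeed, $\X$ has rank one by the rank rigidity theorem \cite{Bal85,BS,EH}, in
the form given in \cite[Theorem~C]{Bal95}. In particular some geodesic bounds
no flat half-plane, which gives (i). Item (ii) is the topological transitivity
of the geodesic flow in rank one; see \cite{Bal82} and
\cite[Section~III.3]{Bal95}. By the same references, an open set as in (iii)
contains the attracting endpoint of an axial isometry whose axis bounds no flat
half-plane, and high powers of this isometry map into that open set any compact
subset of $\overline\X$ that misses the repelling endpoint. Applying this to
the closure of a geodesic gives (iii).

\section{Geometry of a Convex Separating Set}\label{sec:geometry}

Assumption~\ref{ass:lattice} is not imposed in this section.

\subsection{Products and Symmetric Spaces}

\begin{lemma}\label{lem:product}
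If $v\ne0$ and $\cS_{q,v}$ is convex, then $v$ is tangent to a single de Rham
factor.
\end{lemma}

\begin{proof}
Otherwise $\M=\X\times\M'$, where $\X$ is an irreducible factor and $v$ has
components $v_1\ne0$ and $v_2\ne0$. Write $q=(q_1,q_2)$, normalize
$\|v_1\|=1$, and put $\ell:=\ip{v_1}{\log_{q_1}\cdot}$ on $\X$. The
intersection of $\cS_{q,v}$ with the totally geodesic submanifold
$\X\times\gamma_{v_2}(\R)$ is
\[
\{(x,\gamma_{v_2}(-s)):\ell(x)\le s\|v_2\|^2\}.
\]
This set is convex, so $\ell$ is a convex function.

The function $\ell$ is affine along each geodesic $\gamma$ through $q_1$. Since
its Hessian is positive semidefinite, $\gamma'$ lies in the kernel of the
Hessian. Thus $\nabla\ell$ is parallel along these geodesics, and
$\|\nabla\ell\|\equiv\|v_1\|=1$. The gradient curves $c$ of $\ell$ are
therefore complete unit-speed geodesics. Along such a curve,
$\frac{d}{dt}\log_{q_1}c(t)$ has norm at most one and inner product one with
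$v_1$. Hence
\[
\log_{q_1}c(t)=\log_{q_1}c(0)+tv_1,
\]
and $c$ has the same two ideal endpoints as $\gamma_{v_1}$. So $\X$ is the
union of the geodesics parallel to $\gamma_{v_1}$. It then splits off a line
\cite[Theorem~II.2.14]{BH}, a contradiction.
\end{proof}

If $\M=\X\times\M'$, $q=(q_1,q_2)$ and $v$ is tangent to $\X$, then
\begin{equation}\label{eq:cylinder}
\cS_{q,v}=\cS_{q_1,v}\times\M',
\end{equation}
so $\cS_{q,v}$ is convex in $\M$ exactly when $\cS_{q_1,v}$ is convex in $\X$.

\begin{lemma}\label{lem:symmetric}
If $\X$ is an irreducible symmetric Hadamard manifold and $\cS_{q,v}\subset\X$
is convex for some $v\ne0$, then $\X$ has constant curvature.
\end{lemma}

\begin{proof}
The geodesic symmetry at $q$ maps $\cS_{q,v}$ onto $\cS_{q,-v}$. By
Proposition~\ref{prop:known}, $\cH_{q,v}$ is totally geodesic. An irreducible
symmetric space that contains a totally geodesic hypersurface has constant
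curvature \cite{Iwa,CN}.
\end{proof}

\subsection{The Boundary along a Typical Geodesic}

Without a geodesic symmetry, nothing relates the two sides of $\cH_{q,v}$
directly. The next result shows that reversal of time can take its place.

\begin{proposition}\label{prop:twosides}
Let $n\ge3$ and let the curvature of $\M$ be bounded below. Suppose that
$\|\nu\|=1$, that $\cS_{q,\nu}$ is convex, and that $w\in\nu^\perp$ is typical.
Then the second fundamental form of $\cH_{q,\nu}$ vanishes at every point of
$\gamma_w$.
\end{proposition}

\begin{proof}
Let $N$ be the outward unit normal of $\cH:=\cH_{q,\nu}$, and let $B:=\nabla N$
be its shape operator. It is positive semidefinite, because $\cH$ bounds a
convex set. If $\gamma$ is any geodesic through $q$ orthogonal to $\nu$, then
$\gamma$ lies in $\cH$, so $\ip{B\gamma'}{\gamma'}=0$ and hence $B\gamma'=0$.
Thus $N$ is parallel along all these geodesics, and $B=0$ at $q$.

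\medskip\noindent\emph{Step 1: a transport equation.}
Put $\gamma:=\gamma_w$, identify the tangent spaces along $\gamma$ by parallel
transport, and let $V:=\{w,\nu\}^\perp$. The shape operator at $\gamma(t)$
restricts to an operator $B(t)$ on $V$. For $e\in V$, consider the variation
$c(s,t):=\exp_q(t(w+se))$, which stays in $\cH$. Its Jacobi field
$Y(t)e:=\partial_sc(0,t)$ is orthogonal to $\gamma'$ and to $N$, so it takes
values in $V$. The operator $Y(t)$ on $V$ is invertible for $t\ne0$. It follows
that $K(t):=-R(\cdot,\gamma')\gamma'$ preserves $V$, and
\[
Y''=KY,\qquad Y(0)=0,\qquad Y'(0)=I,\qquad K(t)\succeq0.
\]
For $t>0$, the operator $G(t):=Y'(t)Y(t)^{-1}$ is the Hessian of $d(q,\cdot)$
restricted to $V$. It is positive definite, and it is bounded for $t\ge1$ by
Hessian comparison.

Put $C(t)e:=R(\gamma'(t),e)N$. Since $\nabla_tN=0$ along $c$, we have
$\nabla_t\nabla_sN=R(\partial_tc,\partial_sc)N$. This reads
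\begin{equation}\label{eq:codazzi}
(BY)'=CY,\qquad\text{and hence}\qquad B'+BG=C\quad(t>0).
\end{equation}
In particular $C$ maps $V$ to $V$. We have $\tr C=-\Ric(\gamma',N)$, so
\begin{equation}\label{eq:trace}
\tr B(T)+\int_0^T\tr(BG)\,dt=-\int_0^T\Ric(\gamma',N)\,dt,\qquad T>0.
\end{equation}

\medskip\noindent\emph{Step 2: reversal of time.}
Both terms on the left of \eqref{eq:trace} are nonnegative, so
$\int_0^T\Ric(\gamma',N)\,dt\le0$. The same inequality for the geodesic
$\gamma_{-w}$ gives $\int_{-T}^0\Ric(\gamma',N)\,dt\ge0$. By (T1), both
averages tend to zero. Returning to \eqref{eq:trace}, we obtain
\[
\int_0^T\tr(BG)\,dt=o(T).
\]
For each fixed integer $j\geq1$, the times $t\ge j$ with
$\int_{t-j}^{t+j}\tr(BG)>1/j$ therefore have density zero. Take a frame $F$
with $e_1=w$ and $e_n=\nu$. By (T2), there are times $t_j\ge2j$ and isometries
$g_j$ such that
\begin{equation}\label{eq:returns}
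g_jF(t_j)\to F,\qquad\int_{t_j-j}^{t_j+j}\tr(BG)\,dt\to0.
\end{equation}
The entries of $K(t)$ and $C(t)$ are components of $R$ in the frame $F(t)$.
Hence $K(t_j+\cdot)\to K$ and $C(t_j+\cdot)\to C$ locally uniformly. By (T2)
there are also times $t_j^-\to-\infty$ with $K(t_j^-+\cdot)\to K$ locally
uniformly.

\medskip\noindent\emph{Step 3: the flat directions.}
Let $P:=\bigcap_{t\in\R}\ker K(t)\subset V$ and let $e\in P$, so that
$Y(t)e=te$. The semidefinite form $x\mapsto\ip{R(x,e)e}{x}$ vanishes at
$x=\gamma'$, so $R(\gamma',e)e=0$. Consequently
$\ip{Ce}{e}=-\ip{R(\gamma',e)e}{N}=0$, and \eqref{eq:codazzi} gives
$(t\ip{B(t)e}{e})'=0$. Since $B(t)\succeq0$, we conclude that
\begin{equation}\label{eq:flat}
B(t)e=0\qquad\text{for all }e\in P,\ t\in\R.
\end{equation}

\medskip\noindent\emph{Step 4: the remaining directions.}
Let $P^\perp$ be the orthogonal complement of $P$ in $V$, and fix $a>0$. If
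$K(s)e=0$ for all $s\le-a$, then $K(s)e=\lim_jK(t_j^-+s)e=0$ for all $s$, so
$e\in P$. As $V$ is finite-dimensional, there is $b>a$ for which
$\int_{-b}^{-a}K(s)\,ds$ is positive definite on $P^\perp$. Thus, for some
$\delta>0$ and all large $j$,
\[
\int_{t_j-b}^{t_j-a}\ip{K(s)e}{e}\,ds\ge\delta\|e\|^2,\qquad e\in P^\perp.
\]
Let $|t-t_j|\le a$ and $e\in P^\perp$, and put $J(s):=Y(s)Y(t)^{-1}e$. Then
\[
\ip{G(t)e}{e}=\int_0^t\bigl(\|J'\|^2+\ip{KJ}{J}\bigr)\,ds.
\]
For $s\in[t_j-b,t]$ we have $\|J(s)-e\|^2\le(a+b)\int_0^t\|J'\|^2$, and
\[
\ip{Ke}{e}\le2\ip{KJ}{J}+2\ip{K(J-e)}{J-e}.
\]
Integrating over $[t_j-b,t_j-a]$ and using that $K$ is bounded, we get
$\ip{G(t)e}{e}\ge\delta'\|e\|^2$, with $\delta'>0$ independent of $j$, $t$ and
$e$. By \eqref{eq:flat}, the eigenvectors of $B(t)$ with nonzero eigenvalue lie
in $P^\perp$. Hence
\[
\tr(B(t)G(t))\ge\delta'\tr B(t),\qquad|t-t_j|\le a.
\]
Now \eqref{eq:returns} shows that $B(t_j+\cdot)\to0$ in $L^1(-a,a)$. Since $G$
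is bounded, \eqref{eq:codazzi} shows that $C(t_j+\cdot)\to0$ on $(-a,a)$ in the
sense of distributions. But $C(t_j+\cdot)\to C$, and $a$ is arbitrary, so
$C\equiv0$. Finally $(BY)'=0$ and $Y(0)=0$ give $B\equiv0$.
\end{proof}

\subsection{Deformations of a Totally Geodesic Boundary}

Let $n\ge3$ and let $L=\cH_{q,\nu}$ be totally geodesic, with $\|\nu\|=1$. Then
$L$ is itself a Hadamard manifold, and its unit normal $N$ is parallel. On $L$
we define
\[
Q(X,Y):=-\ip{R(X,N)N}{Y},\qquad
\cJ(L):=\{u\in C^\infty(L):\nabla^2u=uQ\}.
\]
The form $Q$ is positive semidefinite, and we also regard it as an operator.
Along a geodesic $\gamma$ of $L$, each $u\in\cJ(L)$ solves
\begin{equation}\label{eq:ode}
u''=Q(\gamma',\gamma')\,u.
\end{equation}
Therefore $u$ is determined by its \emph{jet} $(u(x),\nabla u(x))$ at any one
point $x$, and $\dim\cJ(L)\le n$. The space $\cJ(L)$ records the infinitesimal
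deformations of $L$, in the following sense.

\begin{lemma}\label{lem:variation}
Let $(q_j,\nu_j)\in T^1\M$ be such that each $\cH_{q_j,\nu_j}$ is totally
geodesic. Suppose that $\epsilon_j\downarrow0$ and that, in a chart,
$((q_j,\nu_j)-(q,\nu))/\epsilon_j$ converges to the tangent vector
$(\dot q,\dot\nu)$. Then some $u\in\cJ(L)$ has jet
$(\ip{\dot q}{\nu},-\dot\nu)$ at $q$.
\end{lemma}

\begin{proof}
In the coordinates $(x,s)\mapsto\exp_x(sN(x))$ on $L\times\R$, the metric is
$ds^2+h_s$ with $h_s=h_0+s^2Q+O(s^3)$. Over a fixed ball of $L$, the graph of a
$C^2$-small function $\varphi$ therefore has unit normal
$\partial_s-\nabla\varphi$ and second fundamental form
$\varphi Q-\nabla^2\varphi$, both up to errors $O(\|\varphi\|_{C^2}^2)$.

For $z\in T^1\M$ near $(q,\nu)$, the corresponding part of $\cH_z$ is the graph
of a function $\varphi_z$, which depends smoothly on $z$ and vanishes for
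$z=(q,\nu)$. Hence $\varphi_{(q_j,\nu_j)}/\epsilon_j$ converges in $C^2$, on
every ball, to a smooth function $u$. The graphs are totally geodesic, so
$\nabla^2u=uQ$. The $j$th graph passes through $q_j$ with normal $\nu_j$, and
$\nabla\partial_s=0$ on $L$. This gives $u(q)=\ip{\dot q}{\nu}$ and
$\nabla u(q)=-\dot\nu$.
\end{proof}

\begin{proposition}\label{prop:dichotomy}
Suppose that $\dim\cJ(L)\ge2$, that $u_0(q)\ne0$ for some $u_0\in\cJ(L)$, and
that the typical vectors of $\M$ are dense in the unit sphere of $T_qL$. Then
either every point of $L$ is an isotropic point of $\M$, or every geodesic of
$L$ lies in a flat plane.
\end{proposition}

\begin{proof}
Put $k:=\dim\cJ(L)$. Let $L^*$ be the open set of points of $L$ at which some
element of $\cJ(L)$ is nonzero; it contains $q$. For $x\in L^*$ define
\[
E_x:=\{\nabla u(x):u\in\cJ(L),\ u(x)=0\},
\]
and let $\eta(x)$ be the unique vector orthogonal to $E_x$ such that
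$(1,\eta(x))$ is the jet at $x$ of an element of $\cJ(L)$. Then $E$ is a smooth
distribution of rank $k-1\ge1$ on $L^*$, and $\eta$ is a smooth section of its
orthogonal complement $E^\perp\subset TL$.

\medskip\noindent\emph{Step 1: the integrability condition.}
Differentiating $\nabla_X\nabla u=uQX$ gives
\[
R(X,Y)\nabla u=\ip{X}{\nabla u}QY-\ip{Y}{\nabla u}QX
+u\bigl((\nabla_XQ)Y-(\nabla_YQ)X\bigr).
\]
For $e\in E_x$ we obtain
\begin{equation}\label{eq:integrability}
R(X,Y)e=\ip{X}{e}QY-\ip{Y}{e}QX,\qquad X,Y\in T_xL.
\end{equation}
Take $X=e$ and $Y\perp e$, and pair with $e$. This gives $Q(Y,e)=0$. Hence every
nonzero vector of $E_x$ is an eigenvector of $Q$, and $Q$ acts on $E_x$ as a
scalar $\kappa(x)$.

If $k=n$, then $L^*=L$ and $E=TL$. The identities \eqref{eq:integrability},
$R(X,Y)N=0$ and $R(X,N)N=-\kappa X$ then say that $R$ is, at each $x\in L$, the
tensor of constant curvature $-\kappa(x)$. This is the first alternative. From
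now on let $k<n$.

\medskip\noindent\emph{Step 2: a Riccati inequality.}
For $u\in\cJ(L)$ and a local section $Y$ of $E^\perp$ we have
$\ip{\nabla u}{Y}=u\ip{\eta}{Y}$. Differentiating in a direction $X$ gives
\[
uQ(X,Y)+\ip{\nabla u-u\eta}{\nabla_XY}
=\ip{\nabla u}{X}\ip{\eta}{Y}+u\ip{\nabla_X\eta}{Y}.
\]
Inserting the jets $(0,e)$, with $e\in E_x$, and $(1,\eta(x))$, we find
\begin{align}
\ip{\nabla_XY}{e}&=\ip{X}{e}\ip{\eta}{Y},\label{eq:first}\\
\ip{\nabla_X\eta}{Y}&=Q(X,Y)-\ip{\eta}{X}\ip{\eta}{Y}.\label{eq:second}
\end{align}
Let $w\in T_qL$ be a unit vector with $w\notin E_q^\perp$, and put
$\gamma:=\gamma_w$. There is $u_1\in\cJ(L)$ with $u_1(q)=0$ and
$\ip{\nabla u_1(q)}{w}\ne0$. By \eqref{eq:ode}, the Wronskian of $u_0$ and
$u_1$ along $\gamma$ is a nonzero constant. Hence $\gamma$ stays in $L^*$.
Write $\gamma'=X_1+X_2$ with $X_1\in E$ and $X_2\in E^\perp$, and put
$r(t):=\ip{\eta}{\gamma'(t)}$. The component $X_1$ never vanishes, since at a
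zero of $X_1$ we would have $u'=ru$ for every $u\in\cJ(L)$, and the Wronskian
would vanish. Apply \eqref{eq:first} with $Y=\eta$, $e=X_1$, and
\eqref{eq:second} with $Y=X_2$. As $Q(X_1,X_2)=0$, we get
\begin{equation}\label{eq:riccati}
r'+r^2=\|\eta\|^2\|X_1\|^2+Q(X_2,X_2)\ge0.
\end{equation}
In particular, $r(t)\exp\int_0^tr$ is nondecreasing.

\medskip\noindent\emph{Step 3: recurrence of $r$.}
Consider the orthonormal frames $F$ whose last vector is normal to a complete
totally geodesic hypersurface $L_F$. Let $W(F)\subset\R\times\R^{n-1}$ be the
space of jets of $\cJ(L_F)$ at the base point, written in the frame $F$. It is
unchanged when an isometry is applied to $F$. Any element of
$\R\times\R^{n-1}$ determines a function on $L_F$, by solving \eqref{eq:ode}
along the radial geodesics. In the normal coordinates given by $F$, this
function, the metric and $Q$ depend continuously on these data in
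$C^2_{\rm loc}$. The equation $\nabla^2u=uQ$ is therefore a closed condition:
if $F_j\to F$, then every limit of vectors of $W(F_j)$ belongs to $W(F)$.

Now let $w$ as in Step 2 be typical, and take $F$ with $e_1=w$ and $e_n=\nu$.
By (T2) there are $t_j\to+\infty$ and isometries $g_j$ with
$g_jF(t_j+s)\to F(s)$ for every $s$. All the spaces $W(F(t))$ have the same
dimension $k$, so $W(F(t_j+s))\to W(F(s))$ in the Grassmannian. Moreover $r(t)$
is a continuous function of $W(F(t))$ on the open set of subspaces not
contained in $\{0\}\times\R^{n-1}$. Hence $r(t_j+s)\to r(s)$. The same holds
along a sequence tending to $-\infty$.

If $r(s)<0$ for some $s$, then $r$ is negative at arbitrarily large times, and
by Step 2 it is negative everywhere. Likewise, if $r(s)>0$ for some $s$, then
$r$ is positive everywhere. Thus, for typical $w\notin E_q^\perp$,
\begin{equation}\label{eq:sign}
\text{either $r$ has no zero, or $r\equiv0$.}
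\end{equation}

\medskip\noindent\emph{Step 4: splitting.}
Suppose that $\eta(q)\ne0$. For a unit vector $w\in E_q$ we have $r(0)=0$, and
$r'(0)>0$ by \eqref{eq:riccati}. So $r$ takes both signs. This persists for all
nearby $w$, contradicting \eqref{eq:sign}. Hence $\eta(q)=0$.

By \eqref{eq:sign}, $r\equiv0$ for every typical $w\notin E_q^\perp$. By
\eqref{eq:riccati}, $\eta$ vanishes along the corresponding geodesics. Their
union is dense in $L$, so $\eta\equiv0$ on $L^*$. Then \eqref{eq:first} shows
that $E^\perp$ is parallel on $L^*$. A geodesic from $q$ with initial vector in
$E_q^\perp$ remains tangent to $E^\perp$ while it stays in $L^*$. There $u_0$
is constant along it, so it never leaves $L^*$. Together with Step 2, this
gives $L^*=L$.

We have shown that $E$ is a parallel distribution on $L$, of rank between $1$
and $\dim L-1$. By de Rham's theorem, $L$ is a product of two Hadamard
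manifolds of positive dimension. Every geodesic of such a product lies in a
product of two geodesics, which is a flat plane.
\end{proof}

\section{Objectives with Convex Separating Sets}\label{sec:classification}

\subsection{Nonsymmetric Irreducible Factors}

The geodesics of a single hypersurface $\cH_{q,v}$ through $q$ form a null set,
so none of them need be typical. A monotone field supplies a family of
hypersurfaces large enough to overcome this difficulty.

\begin{proposition}\label{prop:core}
Let $\M$ satisfy Assumption~\ref{ass:lattice}, and let $\X$ be an irreducible
factor of $\M$ that has dimension at least three and is not symmetric. Let $A$
be a monotone field on $\X$. Let $U\subset\X$ be an open set that contains a
crossing segment, with $0\notin A(q)$ for all $q\in U$. Then $\cS_{q,v}$ is not
convex for some $q\in U$ and $v\in A(q)$.
\end{proposition}

\begin{proof}
In this proof $n:=\dim\X$. Suppose that all these sets are convex. With $q(p)$
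and $v(p)$ as in Proposition~\ref{prop:resolvent}, put
\[
D:=\{p\in\X:q(p)\in U\},\qquad\nu(p):=v(p)/\|v(p)\|,\qquad
L_p:=\cH_{q(p),\nu(p)}.
\]
The set $D$ is open, and $p\mapsto(q(p),\nu(p))$ is locally Lipschitz on it.
Every pair $(q,v)$ with $q\in U$ and $v\in A(q)$ arises from $p=\exp_qv\in D$.

\medskip\noindent\emph{Step 1: parametrizing the geodesics.}
Cover $D$ by countably many open sets on each of which there are linear
isometries $I_p\colon\R^{n-1}\to\nu(p)^\perp$ given by a smooth function of
$(q(p),\nu(p))$. On each of these sets define
\[
\Phi(p,\theta,t):=\gamma_{I_p\theta}'(t)\in T^1\X,\qquad
\theta\in S^{n-2},\ t\in\R.
\]
This is a locally Lipschitz map between manifolds of dimension $2n-1$. By
Lemma~\ref{lem:crossing}, the images of these maps cover a nonempty open set
$\mathcal O\subset T^1\X$.

By Rademacher's theorem, $(q,\nu)$ has a derivative
$\dot p\mapsto(\dot q,\dot\nu)$ at almost every $p$. Fix such a point and let
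$w:=I_p\theta$. Since the geodesic flow acts by diffeomorphisms, the
invertibility of $d\Phi$ does not depend on $t$, and we take $t=0$. The
variations of $\theta$ give all vectors $(0,e)$ with $e\in\{w,\nu\}^\perp$, and
the variation of $t$ gives $(w,0)$. The variation $\dot p$ gives
$(\dot q,\dot w)$ with $\ip{\dot w}{\nu}=-\ip{w}{\dot\nu}$. So $d\Phi$ is
invertible if and only if the linear map
\begin{equation}\label{eq:linear}
T_p\X\times\R\to T_q\X\times\R,\qquad
(\dot p,\tau)\mapsto\bigl(\dot q+\tau w,\ip{w}{\dot\nu}\bigr)
\end{equation}
is invertible. Its determinant is a homogeneous quadratic polynomial in
$w\in\nu^\perp$. Let $D_1$ be the set of points of differentiability at which
this polynomial is not identically zero. For $p\in D_1$, the differential
$d\Phi$ is invertible for almost every $\theta$ and all $t$.

We use two consequences of the area formula \cite[Section~3.3]{EG}. The map
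$\Phi$ sends null sets, and the set where $d\Phi$ is singular, to null sets.
Also, the preimage of a null set meets the set where $d\Phi$ is invertible in a
null set.

\medskip\noindent\emph{Step 2: $L_p$ is totally geodesic for almost every
$p\in D_1$.}
By Lemma~\ref{lem:typical}, the vectors that are not typical form a null set,
and this set is flow-invariant. The second consequence above and Fubini's
theorem give a subset $D_2\subset D_1$ of full measure such that, for
$p\in D_2$, almost every unit vector in $\nu(p)^\perp$ is typical. By
Proposition~\ref{prop:twosides}, the second fundamental form of $L_p$ then
vanishes on a dense subset of $L_p$. Hence $L_p$ is totally geodesic for every
$p\in D_2$.

\medskip\noindent\emph{Step 3: deforming $L_p$.}
Let $D_3$ be the set of points of $D_2$ at which $D_2$ has Lebesgue density
one. It has full measure in $D_1$. Fix $p\in D_3$ and $\dot p\in T_p\X$. There
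are $p_j\in D_2$ and $\epsilon_j\downarrow0$ with $(p_j-p)/\epsilon_j\to\dot p$
in a chart. By Lemma~\ref{lem:variation}, $(\ip{\dot q}{\nu},-\dot\nu)$ is the
jet at $q(p)$ of an element of $\cJ(L_p)$. Choose $w$ for which
\eqref{eq:linear} is invertible. Then
\[
\dot p\mapsto\bigl(\ip{\dot q}{\nu},\ip{w}{\dot\nu}\bigr)
\]
maps onto $\R^2$. Thus $\dim\cJ(L_p)\ge2$, and some element of $\cJ(L_p)$ is
nonzero at $q(p)$. Proposition~\ref{prop:dichotomy} therefore applies to $L_p$
for every $p\in D_3$.

By the first consequence of the area formula, almost every $w\in\mathcal O$ has
the form $\Phi(p,\theta,t)$ with $p\in D_3$, so that $\gamma_w$ lies in $L_p$.
Hence, for almost every $w\in\mathcal O$, the geodesic $\gamma_w$ either lies
in a flat plane or consists of isotropic points.

\medskip\noindent\emph{Step 4: conclusion.}
Let $\mathcal R\subset T^1\X$ be the set of vectors whose geodesic lies in no
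flat plane, and $\mathcal I$ the set of vectors whose geodesic consists of
isotropic points. Both are invariant under the flow and under isometries. The
set $\mathcal I$ is closed. The set $\mathcal R$ is open, because flat planes
meeting a compact set subconverge to a flat plane. By
Theorem~\ref{thm:rank}(i) and (ii), $\mathcal R$ is dense, so
$\mathcal O\cap\mathcal R$ is nonempty and open. By Step 3 it is contained in
$\mathcal I$. Theorem~\ref{thm:rank}(ii), applied to the interior of
$\mathcal I$, now gives $\mathcal I=T^1\X$. By Schur's lemma $\X$ has constant
curvature. It is then symmetric, a contradiction.
\end{proof}

\subsection{Classification of the Objectives}

In the following theorem, a real hyperbolic space may have any constant
negative curvature, and $\M'$ may be a point.

\begin{theorem}\label{thm:global}
Let $\M$ satisfy Assumption~\ref{ass:lattice}, and let $f\colon\M\to\R$ be
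convex and nonconstant. Fix $\sigma\in[0,1)$ and $\mu_0>0$. The following
statements are equivalent.
\begin{enumerate}[label=(\roman*)]
\item For every $p_0\in\M$ and every pair $(q_0,v_0)$ satisfying
\eqref{eq:admissible}, the set $\cS_{q_0,v_0}$ is convex.
\item The set $\cS_{q,v}$ is convex for all $q\in\M$ and $v\in\partial f(q)$.
\item There is a Riemannian splitting $\M=\X\times\M'$ such that $\X$ is a
Euclidean space, a real hyperbolic space or a Hadamard surface, and
$f(x,x')=f_1(x)$ for a convex function $f_1\colon\X\to\R$.
\end{enumerate}
\end{theorem}

\begin{proof}
Clearly (ii) implies (i). Conversely, any pair with $v\in\partial f(q)$
satisfies \eqref{eq:admissible}, with zero error, for $p_0=\exp_q(v/\mu_0)$. If
(iii) holds, then all subgradients of $f$ are tangent to $\X$, and (ii) follows
from \eqref{eq:cylinder} and Proposition~\ref{prop:known}; the case
$\dim\X=1$ is trivial.

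Assume (ii). By Lemma~\ref{lem:product}, each nonzero subgradient is tangent to
a single de Rham factor. We first show that this factor is always the same. Let
$v(p)$ be as in Proposition~\ref{prop:resolvent} for $A=\partial f$. It is
continuous, and it is nonzero on the open set $\Omega$ of points that do not
minimize $f$. The factor to which $v(p)$ is tangent is therefore locally
constant on $\Omega$. If $0\ne v\in\partial f(q)$, then the set
$\M\setminus\cS_{q,v}$ is connected, and it lies in $\Omega$ because $f>f(q)$
on it. It contains the point $p=\exp_qv$, where $v(p)=v$. So $v(p)$ is tangent
to the same factor as $v$ throughout $\M\setminus\cS_{q,v}$. If two nonzero
subgradients were tangent to different factors, the two corresponding sets
would intersect by \eqref{eq:cylinder}, which is impossible.

Thus $\M=\X\times\M'$, where $\X$ is a de Rham factor to which all subgradients
are tangent. If $q$ and $q'$ have the same coordinate in $\X$, the subgradient
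inequality gives $f(q')\ge f(q)$, and by symmetry $f(q')=f(q)$. Hence
$f(x,x')=f_1(x)$. The function $f_1$ is convex and nonconstant, and it
satisfies (ii) on $\X$ by \eqref{eq:cylinder}. Choose $\bar q\in\X$ and
$0\ne\bar v\in\partial f_1(\bar q)$.

If $\X$ is Euclidean or a surface, we are done. If $\X$ is irreducible and
symmetric, it is a real hyperbolic space by Lemma~\ref{lem:symmetric}. It
remains to exclude that $\X$ is irreducible, nonsymmetric and of dimension at
least three. In that case consider the open cone
\[
U:=\bigl\{x\in\X:\ip{\bar v}{\log_{\bar q}x}>\tfrac12\|\bar v\|\,d(\bar q,x)\bigr\}.
\]
On $U$ we have $f_1>f_1(\bar q)+\frac12\|\bar v\|\,d(\bar q,\cdot)$, so $U$
contains no minimizer. By Theorem~\ref{thm:rank}(iii), $U$ contains a complete
unit-speed geodesic $\gamma$. Then $f_1(\gamma(\pm T))>f_1(\gamma(0))$ for
large $T$, and the subgradient inequality at $\gamma(\pm T)$ shows that
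$\gamma|_{[-T,T]}$ is crossing for $\partial f_1$.
Proposition~\ref{prop:core} now contradicts (ii).
\end{proof}

\subsection{Local Rigidity and Consequences for the Hybrid Method}

\begin{theorem}\label{thm:local}
Let $\M$ satisfy Assumption~\ref{ass:lattice}, with $\dim\M\ge3$, and let $A$
be a strictly monotone field on $\M$. Suppose that there is a nonempty open set
$U\subset\M$ such that $\cS_{q,v}$ is convex for all $q\in U$ and $v\in A(q)$.
Then $\M$ has constant curvature.
\end{theorem}

\begin{proof}
A strictly monotone field has at most one zero, and we remove it from $U$. For
each de Rham factor, the points $q\in U$ at which some $v\in A(q)$ is tangent
to that factor form a relatively closed set. By Lemma~\ref{lem:product}, these
finitely many sets cover $U$, so one of them has nonempty interior. If there
were a second factor, this interior would contain distinct points $q,q'$ that
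differ only in the second factor. For the corresponding vectors $v,v'$ we would
have $\ip{v}{\log_qq'}=\ip{v'}{\log_{q'}q}=0$, against strict monotonicity.
Hence $\M$ is Euclidean or irreducible.

If $\M$ is Euclidean, we are done. If it is irreducible and symmetric, we apply
Lemma~\ref{lem:symmetric}. Otherwise take $q\in U$, $v\in A(q)$ and a unit
vector $w\perp v$. By strict monotonicity, $\gamma_w|_{[-\epsilon,\epsilon]}$
is crossing, and it lies in $U$ for small $\epsilon>0$. This contradicts
Proposition~\ref{prop:core}.
\end{proof}

\begin{corollary}\label{cor:ihppm}
Let $\M$ satisfy Assumption~\ref{ass:lattice}, with $\dim\M\ge3$ and
nonconstant curvature. Let $f\colon\M\to\R$ be differentiable and strictly
convex, and let $\mu_k>0$. Then:
\begin{enumerate}[label=(\roman*)]
\item the points $q$ for which $\cS_{q,\nabla f(q)}$ is not convex form an open
dense set;
\item for an open dense set of points $p_k$, the exact proximal step from $p_k$
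produces a nonconvex separating set;
\item if $\sigma>0$, then for every $p_k$ that does not minimize $f$, some pair
satisfying \eqref{eq:admissible} produces a nonconvex separating set.
\end{enumerate}
\end{corollary}

\begin{proof}
The field $\nabla f$ is continuous, being single-valued and locally bounded
with closed graph. So (i) follows from Theorem~\ref{thm:local} and
Lemma~\ref{lem:closed}. By Proposition~\ref{prop:resolvent}, the proximal map
is a homeomorphism of $\M$ with inverse $q\mapsto\exp_q(\nabla f(q)/\mu_k)$,
which gives (ii). In (iii), the exact proximal point $\bar q$ differs from
$p_k$, so the inequality in \eqref{eq:admissible} is strict for the pair
$(\bar q,\nabla f(\bar q))$. It thus holds for $(q,\nabla f(q))$ whenever $q$
is near $\bar q$, and (i) applies.
\end{proof}

\begin{remark}
These statements concern the hypothesis under which IHPPM is analyzed in
\cite{LSV}. They do not assert that its iterates diverge. For instance, after
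an exact step the point $q_k$ is a nearest point to $p_k$ in $\cS_{q_k,v_k}$
whether or not this set is convex.
\end{remark}

\section{Conclusion}\label{sec:conclusion}

On Hadamard manifolds of bounded curvature with a finite-volume quotient, the
two sufficient conditions of \cite{LSV}, constant curvature and dimension two,
account for every objective whose separating sets are all convex. One only has
to allow additional variables on which the objective does not depend. For
strictly convex objectives, convexity of the separating sets on a single open
set already forces one of the two conditions. On all other manifolds of this
class, an analysis of hybrid projection steps that covers every run for even
one strictly convex objective must do without convexity of $\cS_{q,v}$.

Two questions remain. We do not know whether, under
Assumption~\ref{ass:lattice}, every individual convex set $\cS_{q,v}$ has
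totally geodesic boundary; Proposition~\ref{prop:twosides} gives this when the
typical vectors are dense in the unit sphere of $v^\perp$. Our arguments also
do not cover nonsymmetric homogeneous Hadamard manifolds, where the required
recurrence is not available.

\appendix

\section{Symmetric Positive Definite Matrices}\label{app:spd}

The case of SPD matrices, singled out in \cite{LSV}, needs none of the
recurrence arguments. Let $\mathbb P(m)$ be the manifold of $m\times m$ SPD
matrices with the metric $\ip{u}{v}_q=\tr(q^{-1}uq^{-1}v)$.

\begin{proposition}
Let $m\ge3$. The set $\cS_{q,v}\subset\mathbb P(m)$ is convex if and only if
$v$ is a real multiple of $q$. A convex function $f$ has only convex separating
sets if and only if $f(q)=\psi(\log\det q)$ for a convex function
$\psi\colon\R\to\R$.
\end{proposition}

\begin{proof}
The de Rham decomposition is
$\mathbb P(m)=\R\times\mathrm{SL}(m,\R)/\mathrm{SO}(m)$. The first factor has
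affine coordinate $\log\det q$ and tangent direction $q$. The second is an
irreducible symmetric space of rank $m-1\ge2$, so its curvature is not
constant. The first statement follows from Lemmas~\ref{lem:product}
and~\ref{lem:symmetric} and from \eqref{eq:cylinder}. The second follows
because a convex function depends only on the first factor exactly when all its
subgradients are tangent to that factor.
\end{proof}

\section{Necessity of the Finite-Volume Hypothesis}\label{app:example}

\begin{proposition}
For each $n\ge3$ there is an $n$-dimensional Hadamard manifold, with curvature
between two negative constants, and a nonconstant convex function on it that
satisfies statement (ii) of Theorem~\ref{thm:global} but not statement (iii).
\end{proposition}

\begin{proof}
Let $\rho$ be the distance from a fixed point of $\mathbb H^n$. Perturb the
metric inside $\{\rho<1\}$, slightly in $C^2$, so that the curvature stays
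negative and becomes nonconstant. The resulting manifold contains no flat
plane, so it is not a product, and (iii) fails for every nonconstant function.

Let $f:=\max\{\rho-2,0\}^2$. It is convex for the new metric, because convexity
is a local property and $f$ vanishes near the perturbed region. If
$v=\nabla f(q)\ne0$, then $\rho(q)>2$, and the hyperbolic hyperplane through
$q$ orthogonal to $v$ lies in $\{\rho\ge\rho(q)\}$. The metric is unchanged
near this hyperplane, so it equals $\cH_{q,v}$ and is totally geodesic. By
Proposition~\ref{prop:known}, $\cS_{q,v}$ is convex.
\end{proof}

\end{document}
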